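# Tight approximation trade-offs for pure dynamic programming: TSP and Steiner tree

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

The classical exact algorithms for TSP and MIN STEINER TREE are dynamic programs over subsets [2, 8, 11]. Boria, Bourgeois, Escoffier and Paschos [4] asked how much running time can be saved by giving up some accuracy. They reach ratio $1+\epsilon$ in time $O^*(2^{(1-\epsilon/2)n})$ for MIN METRIC TSP, and in time $O^*(2^{(1-\epsilon/3)k})$ for MIN STEINER TREE with $k$ terminals and bounded costs. For MIN ASYMMETRIC TSP they reach ratio $1+j$ by $j$ rounds of cycle covers, followed by dynamic programming on $n/2^j$ vertices (see also [5]).

Unrestricted algorithms have since gone much further. TSP can be solved exactly in randomized time $O^*(2^{o(n)})$ [12]; see [10] for MIN STEINER TREE. This progress rests on algebraic cancellation, and does not tell us what dynamic programming itself gains from approximation. We consider two questions:

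- When $\epsilon\to0$, must the base of the exponential return to 2? If so, is a saving linear in $\epsilon$ the right rate?
- For MIN ASYMMETRIC TSP, can dynamic programming alone make the exponent decrease exponentially with the ratio?

In all three problems, the costs $c(u,v)\ge0$ on a vertex set $V$ satisfy the triangle inequality, and they are symmetric except in MIN ASYMMETRIC TSP. The TSP problems ask for a cheapest tour. MIN STEINER TREE asks for a cheapest tree containing a given set $S\subseteq V$ of terminals.

We use the standard model of *pure* dynamic programming [13, 15]. A *circuit* $\Phi$ is built for fixed $V$ (and $S$). Its inputs are the costs and nonnegative constants, its gates compute the minimum or the sum of two values, and its *size* is its number of gates. It has *ratio* $\rho$ if $\mathrm{opt}(c)\le\Phi(c)\le\rho\,\mathrm{opt}(c)$ for every metric $c$. The recurrences of [2, 8, 11] are circuits. In this model we answer both questions, up to absolute constants.

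- For every fixed small $\epsilon>0$ and all large $n$, the smallest circuit of ratio $1+\epsilon$ for MIN METRIC TSP has size $2^{(1-\Theta(\epsilon\log(1/\epsilon)))n}$. The same holds for MIN STEINER TREE with $k$ in place of $n$, up to a factor $n^2$. So the base does return to 2, but the saving is superlinear in $\epsilon$.
- For every fixed $\rho\ge1$ and all large $n$, the smallest circuit of ratio $\rho$ for MIN ASYMMETRIC TSP has size $2^{\Theta(n/\rho)}$. Moreover, circuits of polynomial size have ratio $\Omega((n/\log n)^{1/3})$.

The lower bounds need no complexity assumption, but they concern circuits only. They do not cover algorithms that subtract or that branch on the data, as the selection steps of [4] do.

For exact computation, Jerrum and Snir [13] proved that directed TSP with arbitrary costs needs size $\Omega(n^22^n)$. Jukna and Seiwert [14] proved a bound $2^{\Omega(\sqrt n)}$ for undirected spanning trees. Kluk and Nederlof [16] treat graphs of bounded pathwidth, through a rectangle problem of the kind studied by Raz and Spieker [18]. For approximate minimization, Jukna and Seiwert [15] derive lower bounds from monotone Boolean complexity. That method gives only polynomial bounds here, since deciding whether our optima vanish is a connectivity test.

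Section 2 gives the upper bounds for ratios close to 1. Section 3 proves the matching lower bounds, using the fact that a circuit must have local linear certificates for the feasibility of its solutions. Section 4 applies these certificates to MIN ASYMMETRIC TSP.

Throughout, $n=|V|$, $k=|S|$, logarithms are binary, and $f(X)=\sum_{v\in X}f(v)$ for a real function $f$ on vertices.

## 2 Reaching ratios close to 1 with a smaller table

We restrict the table to a family of subsets, as in the space-time trade-offs of [6, 17]. The family acts as a covering code (compare [7]): the freedom to choose which $\delta n$ elements to postpone is worth $\Omega(\delta\log(1/\delta)n)$ bits.

**Lemma 1** *For every small enough $\delta>0$ and all large $n$, there is a family $\mathcal F$ of at most $2^{(1-\delta\log(1/\delta)/4)n}$ subsets of $V$ such that:*

1. *$\mathcal F$ contains all sets of size at most $n/3$ or at least $2n/3$;*
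2. *for any ordering of $V$ and any set $Q$ of at least $n/20$ elements among the first $n/3$, there is $D\subseteq Q$ with $|D|\le\delta n$ such that $X\setminus D\in\mathcal F$ for every prefix $X$.*

**Proof.** Let $\omega=\delta^{2/5}$, $h=\lfloor(1/2-\omega)n\rfloor$, $y=\lfloor\delta^{2/3}n\rfloor$ and $d=\lfloor\delta n\rfloor$. Put in $\mathcal F$ all sets of size at most $h$ or at least $n-h-d$. This gives item 1, and by Hoeffding's inequality there are at most $2^{(1-\Omega(\delta^{4/5}))n}$ such sets.

For disjoint sets $Y,Z$ of size $y$, the *cube* of $(Y,Z)$ consists of the $2^{n-2y}$ sets that contain $Y$ and avoid $Z$. Fix an ordering and $Q$. Let $A\supseteq Q$ consist of the first $h$ elements, and $B$ of the last $h$. Call $(Y,Z)$ *suitable* if $Y\subseteq A$ and $Z$ consists of $d$ elements of $Q$ and $y-d$ elements of $B$. In that case take $D=Z\cap Q$. If a prefix $X$ has size between $h$ and $n-h$, then $X\setminus D$ lies in the cube. For any other prefix, $X\setminus D$ is already in $\mathcal F$.

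A uniformly random pair is suitable with probability at least
$$\frac{\binom{|Q|}{d}\binom{h-d}{y}\binom{h}{y-d}}{n^{2y}/(y!)^2}\ \ge\ p:=\binom yd\,40^{-d}\left(\tfrac12-2\omega\right)^{2y}.$$
Since $\binom yd\ge(y/d)^d$ and $\omega y\le\delta n$, we have $p\ge2^{-2y+\delta\log(1/\delta)n/3-O(\delta n)}$.

Add the cubes of $\lceil n^2/p\rceil$ independent random pairs. The probability that some ordering and some $Q$ have no suitable pair is at most $n!\,2^ne^{-n^2}=o(1)$. The cubes contain at most $2n^22^{n-2y}/p$ sets, which gives the bound. □

In the recurrences below, we drop any entry whose minimum ranges over no available term.

### 2.1 MIN STEINER TREE

For $C\subseteq S$, let $\mathrm{st}(C)$ be the cost of a cheapest tree containing $C$. Borchers and Du [3] proved that for every $q\ge2$ there are terminal sets $C_1,\dots,C_m$ of size at most $q$ that form a connected hypergraph on $S$ and satisfy
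$$Z:=\sum_j\mathrm{st}(C_j)\le(1+1/\lfloor\log q\rfloor)\,\mathrm{opt}.$$

Take $q=2^{\lceil2/\epsilon\rceil}$ and $\delta=\epsilon/1000$. Apply Lemma 1 to the set $S$, and fix a terminal $v_1$. The circuit `TableST` is the following.

1. Compute $\mathrm{st}(C)$ for all $C\subseteq S$ with $|C|\le q$, by the recurrence of [8].
2. Set $A(\{v_1\})=0$. For larger $X\in\mathcal F$, let $A(X)$ be the minimum of $A(X')+\mathrm{st}(C)$ over all $X'\in\mathcal F$ and $C$ with $2\le|C|\le q$, $X'\cup C=X$ and $|X'\cap C|=1$.
3. Output $A(S)$.

**Proposition 1** *For every small enough $\epsilon>0$ and all $k\ge k_0(\epsilon)$, `TableST` has ratio $1+\epsilon$ and size at most $2^{(1-\Omega(\epsilon\log(1/\epsilon)))k}n^2$.*

**Proof.** The size is $O(k^q3^qn^2+k^{q+1}|\mathcal F|)$. Each value $A(X)$ is the cost of a connected multigraph containing $X$, so $A(S)\ge\mathrm{opt}$.

Since $\mathrm{st}$ is monotone, we may order and shrink the sets $C_j$, discarding singletons, so that each $C_j$ meets $\{v_1\}\cup C_1\cup\dots\cup C_{j-1}$ in exactly one terminal, its *anchor*. Then $m<k$. Order each $C_j$ along a doubled optimal tree, starting from the anchor. Each terminal $v\ne v_1$ is a non-anchor of exactly one set; let $p(v)$ be its predecessor there. The edges $(v,p(v))$ form a tree of cost at most $2Z$, which we color properly with two colors.

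Order $S$ by listing $v_1$, then the non-anchors of $C_1$, those of $C_2$, and so on. At most $k/12$ terminals anchor more than 12 sets, and at most $k/12$ have $c(v,p(v))>24Z/k$. Remove these terminals and $v_1$ from the first $k/3$, and let $Q$ be the larger color class of the remainder. Then $|Q|\ge k/20$, so Lemma 1 provides $D\subseteq Q$. Because of the coloring, $p(v)\notin D$ for all $v\in D$.

In each $C_j$, delete the non-anchors that lie in $D$. If the anchor $v$ lies in $D$, replace it by $p(v)$, which increases $\mathrm{st}(C_j)$ by at most $c(v,p(v))$. The successive unions of the new sets are prefixes minus $D$, so they belong to $\mathcal F$. Finally add the sets $\{v,p(v)\}$ for $v\in D$, as item 1 of the lemma permits. We obtain
$$A(S)\le Z+\delta k\cdot13\cdot24Z/k\le(1+312\delta)(1+\epsilon/2)\,\mathrm{opt}\le(1+\epsilon)\,\mathrm{opt}.\qquad\square$$

### 2.2 MIN METRIC TSP

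Apply Lemma 1 with $\delta=\epsilon/8$ and fix a vertex $v_1$. The circuit `TableTSP` uses only sets $X\in\mathcal F$ that contain $v_1$.

1. Set $A(\{v_1\},v_1)=0$. For $v\in X-v_1$, set $A(X,v)=\min_{u\in X-v}\big(A(X-v,u)+c(u,v)\big)$.
2. Let $B(X)$ be the minimum of the terms $A(X,v)+c(v,v_1)$ and $B(X-v)+2c(u,v)$, over $v\in X-v_1$ and $u\in X-v$.
3. Output $B(V)$.

**Proposition 2** *For every small enough $\epsilon>0$ and all $n\ge n_0(\epsilon)$, `TableTSP` has ratio $1+\epsilon$ and size at most $2^{(1-\Omega(\epsilon\log(1/\epsilon)))n}$.*

**Proof.** The size is $O(n^2|\mathcal F|)$, and $B(V)$ is the cost of a closed walk through all vertices.

Order $V$ along an optimal tour, starting from $v_1$. Let $Q$ consist of the vertices $v\neq v_1$ among the first $n/3$ that are within distance $4\,\mathrm{opt}/n$ of their predecessor. Then $|Q|\ge n/3-n/4-2\ge n/20$, and Lemma 1 provides $D$. Step 1 can follow the tour with $D$ skipped. Step 2 can close this tour and then attach the vertices of $D$, in order, to their predecessors. Hence $B(V)\le(1+8\delta)\,\mathrm{opt}$. □

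## 3 Showing that the saving is optimal

### 3.1 Products and certificates

Let $\Phi$ be a circuit of size $N$ and finite ratio. The *symmetric case* refers to MIN METRIC TSP, or to MIN STEINER TREE with $S=V$. The *asymmetric case* refers to MIN ASYMMETRIC TSP.

Unfold $\Phi$ into a tree, and keep one input of each minimum gate and both inputs of each sum gate. The result is a *parse tree*, and its variable leaves form a multigraph $a$. The value $\Phi(c)$ is the minimum, over all parse trees, of $c(a)$ plus a nonnegative constant. Multiplying $c$ by a large number shows that every parse tree satisfies $c(a)\ge\mathrm{opt}(c)$ for every metric $c$.

A *test* is a pair $(P,T)$ of disjoint vertex sets. Let $\kappa(a;P,T)$ be the number of arcs of $a$ from $V\setminus P$ to $P\cup T$, where an undirected edge counts as two opposite arcs. This quantity is subadditive under unions of tests with disjoint supports. In the symmetric case, cut metrics show that $a$ is connected:
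$$\kappa(a;P,\emptyset)\ge1\quad\text{whenever }\emptyset\ne P\ne V.\tag{1}$$
In the asymmetric case we have
$$\kappa(a;P,T)\ge|T|.\tag{2}$$
To see this, give cost 1 to the arcs counted by $\kappa$ and cost 0 to the others. These costs are metric: if $c(u,w)=1$, then $c(u,v)=1$ for $v\in P$ and $c(v,w)=1$ for $v\notin P$. On a tour, walk backwards from a vertex of $T$ until reaching a vertex outside $P$. The last arc traversed has cost 1, and different vertices of $T$ give different arcs. So $\mathrm{opt}\ge|T|$.

An *arrangement* is a bijection $\pi:\mathbb Z_n\to V$, which places the vertices on a circle. A *gap* is the space between two consecutive positions. Suppose that each $\pi$ in a set $\Pi$ comes with multigraphs $a_1(\pi),\dots,a_t(\pi)$, its *parts*. We call $\Pi$ a *$t$-product* if, for all $\pi_1,\dots,\pi_t\in\Pi$, the sum $a_1(\pi_1)+\dots+a_t(\pi_t)$ is the multigraph of a parse tree. The next lemma is the usual decomposition of monotone circuits (see [13, 15]).

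**Lemma 2** *Choose a parse tree with multigraph $a(\pi)$ for each $\pi$ in a set of arrangements. This set can be partitioned into products with $a(\pi)=\sum_ia_i(\pi)$, in either of the following ways.*

1. *If each $a(\pi)$ has at least two edges, we can use at most $N$ 3-products, in which every part has at most half of the edges of $a(\pi)$.*
2. *Suppose that the edges of each $a(\pi)$ have weights in $[0,\theta n/2]$ with total at most $\rho n$, and let $t=\lceil2\rho/\theta\rceil+1$. We can use at most $(Nt)^t$ $t$-products, in which every part has weight at most $\theta n$.*

**Proof.** For item 1, take a lowest node with more than half of the edges below it. It is a sum gate. The parts are its two subtrees and the rest of the tree, and we group the arrangements by this gate.

For item 2, as long as the remaining tree weighs more than $\theta n$, detach a lowest subtree of weight more than $\theta n/2$. Its weight is at most $\theta n$. This produces at most $t$ parts, and we add empty parts if necessary. For each detached part, record its top gate and the index of the part to which it was attached. Group the arrangements by these records.

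In both cases, parts taken from different members of a group fit together into a parse tree. □

We need a dense case of the hypergraph container theorem [1, 19], which has a short proof.

**Lemma 3** *Let $(\Omega,\mu)$ be a finite probability space, $E\subseteq\Omega^q$ and $\gamma>0$. There is a family of $(|\Omega|+1)^{O_{q,\gamma}(1)}$ sets $C\subseteq\Omega$, each with $\mu^q(E\cap C^q)\le\gamma$, such that every $I\subseteq\Omega$ with $E\cap I^q=\emptyset$ is contained in one of them.*

**Proof.** For $q=1$ take $\Omega\setminus E$. For $q>1$, let $E_x=\{y\in\Omega^{q-1}:(x,y)\in E\}$. Given $I$, start with $C=\Omega$, and call $x\in C$ *heavy* if $\mu^{q-1}(E_x\cap C^{q-1})>\gamma$. If $I$ has no heavy element, output $C$ without its heavy elements.

Otherwise pick a heavy $x\in I$. By induction, the family for $E_x$ and $\gamma/2$ has a member $C'\supseteq I$. Since $x$ is heavy, $\mu(C\setminus C')\ge\gamma/(2q)$. Replace $C$ by $C\cap C'$ and repeat. There are at most $2q/\gamma$ rounds, and the chosen pairs $(x,C')$ determine the output. □

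Fix an integer $K\ge0$ and a subset $\Gamma$ of a $t$-product. Put $\kappa_i(P,T)=\min_{\pi\in\Gamma}\kappa(a_i(\pi);P,T)$. A *certificate* for $\Gamma$ on a set $U\subseteq V$ consists of the following real functions on $U$.

- In the symmetric case, functions $\alpha_1,\dots,\alpha_t$ with $\sum_i\alpha_i(v)\ge1$ for all $v\in U$, such that $\alpha_i(P)\le0$ whenever $P\subseteq U$ and $\kappa_i(P,\emptyset)=0$.
- In the asymmetric case, functions $\alpha_i,\beta_i$ with $\sum_i\alpha_i(v)\ge0$ and $\sum_i\beta_i(v)\ge1$ for all $v\in U$, such that $\alpha_i(P)+\beta_i(T)\le\kappa_i(P,T)$ for every test in $U$ with $\kappa_i(P,T)\le K$.

If a certificate exists, we call $U$ *certified* and fix one.

**Lemma 4** *Fix $s,t,K$ and $\eta>0$, and let $n$ be a large multiple of $s$. Every $t$-product can be partitioned into $n^{O(1)}$ cells $\Gamma$ with the following property. For any partition of the positions into groups of size $s$, at most $4^{-n}n!$ arrangements send more than $\eta n/s$ groups to sets that are not certified for $\Gamma$.*

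**Proof.** Relative to a cell, the *pattern* of a tuple of distinct vertices $(v_1,\dots,v_s)$ records the numbers $\min(\kappa_i(P,T),K+1)$, for all $i$ and all tests within the tuple. We identify these tests with tests on the index set $[s]$. The number of possible patterns is bounded, and the pattern decides whether a certificate exists.

For each pattern without a certificate, Farkas' lemma gives nonnegative integer multipliers. We read them as one list of tests on $[s]$ for each part $i$, with repetitions allowed. Each listed test has a *value* $\kappa_i(P,T)\le K$, and the following hold.

- Each index $j$ occurs $p_j$ times in a set $P$ and $\tau_j$ times in a set $T$, and these two numbers are the same in all $t$ lists.
- In the symmetric case, all values and all $\tau_j$ are 0, and $\sum_jp_j>0$.
- In the asymmetric case, the values in all the lists add up to less than $\sum_j\tau_j$.

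Pad with empty tests of value 0, so that all lists for all patterns have the same length $q=q(s,t,K)$.

We now define the cells. Let $\Omega$ consist of the triples $(P,T,z)$, where $(P,T)$ is a test on at most $s$ vertices and $z\in\{0,\dots,K\}$. The measure $\mu$ first picks uniformly one of the $M=O(1)$ shapes $(|P|,|T|,z)$, and then a uniform triple of that shape. Let $I_i(\pi)$ be the set of triples with $\kappa(a_i(\pi);P,T)\le z$. Let $E_i$ be the set of $q$-tuples that are contained in $I_i(\pi)$ for no $\pi$ in the product. Lemma 3, with a small $\gamma$, assigns to each $\pi$ sets $C_i\supseteq I_i(\pi)$. A cell consists of the arrangements with the same $(C_1,\dots,C_t)$.

Fix a cell, and suppose that a fraction $\xi$ of $V^s$ has a given pattern without a certificate. We blow up this pattern, as in [9]. Draw independent uniform vertices $v_{j,b}$ for $j\in[s]$ and $b\in[q]$. By $s$ applications of Jensen's inequality, with probability at least $\xi^{q^s}$ all tuples $(v_{1,b_1},\dots,v_{s,b_s})$ have the pattern. Put
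$$P^*=\{v_{j,b}:b\le p_j\},\qquad T^*=\{v_{j,b}:p_j<b\le p_j+\tau_j\}.$$

Suppose that the drawn vertices are distinct. For each $i$, distribute the copies of each index $j$ among its occurrences in list $i$, by a fixed rule. This partitions $(P^*,T^*)$ into $q$ tests, which together with their listed values form an element of $\Omega^q$. On the event above, this element lies in $C_i^q$. Its coordinates depend on disjoint sets of the drawn vertices, so the probability that it lies in $E_i\cap C_i^q$ is at most $M^q\gamma$.

Assume that $\xi^{q^s}>(sq)^2/n+tM^q\gamma$. Then in some outcome the vertices are distinct and, for every $i$, the $i$-th tuple is contained in some $I_i(\pi_i)$. By subadditivity, $\kappa(\sum_ia_i(\pi_i);P^*,T^*)$ is at most the sum of the listed values. This contradicts (1) or (2).

Hence, for small $\gamma$ and large $n$, the uncertified tuples form at most a fraction $\zeta=(8e)^{-s/\eta}$ of $V^s$. The number of arrangements in the statement is at most $2^{n/s}\zeta^{\eta n/s}n^n\le4^{-n}n!$. □

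### 3.2 MIN STEINER TREE and MIN METRIC TSP

**Proposition 3** *For every small enough $\epsilon>0$ and all $n\ge n_0(\epsilon)$, a circuit of ratio $1+\epsilon$ for* MIN METRIC TSP *has size at least $2^{(1-O(\epsilon\log(1/\epsilon)))n}$. The same holds for* MIN STEINER TREE*, with $k$ in place of $n$.*

**Proof.** Let $s=\lceil1/\epsilon\rceil$. Placing a vertex at distance 0 from another one amounts to a substitution of inputs. So we may assume that $S=V$ and that $s$ divides $n$.

For each arrangement $\pi$, let $c$ be the distance along the circle, where each gap has length 1. Since $\mathrm{opt}\le n$, some parse tree has $c(a(\pi))\le(1+\epsilon)n$. Apply item 1 of Lemma 2. Then apply Lemma 4 with $K=0$ and $\eta=\epsilon$, taking as groups *blocks* of $s$ consecutive positions. We get at most $Nn^{O(1)}$ cells. It suffices to show that a cell $\Gamma$ has at most $2^{-n+O(\epsilon\log(1/\epsilon))n}n!$ members with at most $\epsilon n/s$ uncertified blocks. Let $\pi$ be such a member.

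*Marking the defects.* Route each edge of $a(\pi)$ along a shortest arc of the circle. A gap is *clean* if exactly one edge passes over it and this edge has length 1. The part containing that edge *owns* the gap.

As $a(\pi)$ is connected, at most one gap is uncovered, so at most $\epsilon n+1$ gaps are covered more than once. As $a(\pi)$ has at least $n-1$ edges, those of length above 1 have total length at most $2\epsilon n+2$. Thus at most $4\epsilon n$ gaps are not clean.

Mark the positions next to these gaps, the two ends of each block, and all positions in uncertified blocks. At most $11\epsilon n$ positions are marked, and every unmarked vertex has degree 2.

*Finding records.* Consider a maximal run of unmarked positions. Let $(\alpha_i)$ be the certificate of its block, and put $w(v)=\max_i\alpha_i(v)>0$. If part $i$ owns neither gap at $v$, then $\alpha_i(v)\le0$. So if both gaps at $v$ have the same owner $i$, then $w(v)=\alpha_i(v)$. If the owners differ, call $v$ a *junction*, and write $L(v)$ and $R(v)$ for the values $\alpha_i(v)$ of its left and right owners. Then $L(v)+R(v)>0$.

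Let $z_1,\dots,z_r$ be the junctions of the run from left to right, and let $U_h$ be the set of vertices strictly between $z_h$ and $z_{h+1}$. The interval from $z_h$ to $z_{h+1}$ is a connected component of the part that owns its gaps. Hence
$$R(z_h)+w(U_h)+L(z_{h+1})\le0.\tag{3}$$
In particular, $L(z_h)>L(z_{h+1})+w(U_h)$. Let $g$ be the number of junctions with $L>0$; these are $z_1,\dots,z_g$.

- If $h<g$, then (3) gives $R(z_h)<0$, so $w(z_h)=L(z_h)$. Therefore $w(z_h)$ exceeds the weight of every vertex strictly between $z_h$ and $z_g$.
- If $h>g$, then $w(z_h)=R(z_h)$. For $h>g+1$, (3) gives $w(z_h)>-L(z_h)\ge w(z_{h-1})+w(U_{h-1})$. Therefore $w(z_h)$ exceeds the weight of every vertex strictly between $z_{g+1}$ and $z_h$.

Mark $z_g$ and $z_{g+1}$, when they exist. The run falls into at most three *stretches*. Read the one before $z_g$ from right to left, and the others from left to right. Every junction in a stretch is then a *record*: its weight exceeds those of all earlier vertices of the stretch. Regard each marked position as a stretch of length one, whose vertex is a record. There are at most $66\epsilon n$ stretches in all.

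From now on, break ties in $w$ by a fixed order of $V$, and use that order in place of $w$ on uncertified blocks.

*Coloring the vertices.* Let $J(v)$ be the set of parts $i$ such that $v$ is incident with an edge of $a_i(\pi')$ for every $\pi'\in\Gamma$. By (1), $J(v)\neq\emptyset$. Let $W=\{v:|J(v)|\ge2\}$. These sets depend only on the cell.

For an unmarked vertex $v$, let its color $\psi(v)$ be the owner of the gap that follows it in the reading direction. The cases above show that $\alpha_{\psi(v)}(v)>0$, and hence $\psi(v)\in J(v)$. Give each marked vertex any color in $J(v)$. The coloring has three properties.

- It is one of at most $3^{|W|}$ possible colorings.
- Each color class has size $n_i\le(1/2+34\epsilon)n$. Indeed, a part has at most $(1+\epsilon)n/2$ edges, distinct unmarked vertices use distinct gaps, and at most $33\epsilon n$ vertices are marked.
- A vertex is a record if it lies in $W$, or if its color differs from that of its predecessor in the stretch. Indeed, such a vertex is marked or is a junction.

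*Counting.* Fix the stretches, their directions, and the number of vertices of each color in each stretch. There are $2^{O(\epsilon\log(1/\epsilon))n}$ choices. Fix also $\psi$. Let $\sigma_i$ list the vertices of color $i$, stretch by stretch, in reading order. The triple $\sigma=(\sigma_1,\sigma_2,\sigma_3)$ determines the vertex set of every block, and hence the weights.

Call a vertex a *local record* if it is a record among the vertices of its own color in its stretch, and let $r(\sigma)$ be the number of local records. Every record is a local record, so $r(\sigma)\ge|W|$.

Within a stretch, the maximal monochromatic segments start at records, so they appear in increasing order of the weights of their first vertices. Therefore $\pi$ is determined by $\sigma$ and the set of these first vertices, which is a set of local records. The number of possible $\pi$ is at most
$$\sum_{\sigma:\,r(\sigma)\ge|W|}2^{r(\sigma)}\le3^{-|W|}\sum_\sigma6^{r(\sigma)}.$$

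Take $\sigma$ uniformly at random, and condition on the set of vertices of each color in each stretch. The orders of these sets are then independent and uniform. In a uniform order of $j\le s$ elements, the $h$-th element is a record with probability $1/h$, independently of the others. Such a set therefore contributes a factor $\prod_{h\le j}(1+5/h)\le(s+1)^5$ to the expectation of $6^{r(\sigma)}$. Hence
$$\sum_\sigma6^{r(\sigma)}\le n_1!\,n_2!\,n_3!\,(s+1)^{O(\epsilon n)}.$$

The factor $3^{-|W|}$ cancels the choice of $\psi$. Finally, Stirling's formula gives $n_1!\,n_2!\,n_3!\le n^{O(1)}(1/2+34\epsilon)^nn!$, and the required bound follows. □

## 4 Reaching larger ratios for MIN ASYMMETRIC TSP

Fix a vertex $v_1$ and split the other vertices into $\lfloor\rho\rfloor$ sets of nearly equal size. Compute an optimal tour on each set together with $v_1$, and add up the costs. By the triangle inequality, this circuit has ratio $\rho$, and its size is $O^*(2^{n/\lfloor\rho\rfloor})$. We show that its exponent is optimal up to a constant factor.

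**Proposition 4** *For every fixed $\rho\ge1$ and all $n\ge n_0(\rho)$, a circuit of ratio $\rho$ for* MIN ASYMMETRIC TSP *has size at least $2^{n/(2^{15}\rho)}$.*

**Proof.** Round $\rho$ up to an integer, which at most doubles it. Put
$$\theta=2^{-12},\qquad t=2\rho/\theta+1,\qquad m=10t/\theta^2,\qquad K=10\rho m.$$
Choose $\ell$ so large that $2^{K+m}(\ell+1)^{2t^2K}\le2^{m\ell}$, and let $s=m\ell$. As before, we may assume that $s$ divides $n$.

For each arrangement $\pi$, use the clockwise distance as the metric, and choose a parse tree of cost at most $\rho n$. An arc of length $d$ *loads* the $\min(d,\ell)$ gaps just before its head, and this number is its weight. By item 2 of Lemma 2 we get at most $(Nt)^t$ products, in which each part loads at most $\theta n$ gaps. It suffices to prove that each product $\Pi$ has at most $2^{-n}n!$ members, since then $N\ge2^{n/t}/t$.

*Choosing the groups.* Cut the circle, at a random offset, into *windows* of $\ell$ positions. Partition the windows at random into groups of $m$, and associate with each position the gap before it. Call a group *light* for $\pi$ if

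- each part loads at most $2\theta s$ of its gaps, and
- the total load on the first gaps of its windows is at most $K$.

By Chebyshev's inequality, the first condition fails with probability at most $t/(m\theta^2)=1/10$. By Markov's inequality, the same bound holds for the second. So with probability at least $3/5$, at least half of the groups are light. Fix a partition for which this happens for at least half of the members of $\Pi$. Apply Lemma 4 with $\eta=1/4$, and fix a cell.

*Predicting the next vertex.* Consider a light group whose vertex set $U$ is certified. For each $v\in U$, choose a part $\chi(v)$ with $\beta_{\chi(v)}(v)\ge1/t$. Let $u_1,\dots,u_\ell$ be a window of the group. Write $\lambda_i(x)$ for the number of arcs of part $i$ that load the gap before $u_x$, and put
$$\Lambda=\sum_i\lambda_i(1),\qquad\varphi_i(x)=-\alpha_i(\{u_1,\dots,u_{x-1}\})\quad(1\le x\le\ell+1).$$

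Let $x\le y$ and $P=\{u_x,\dots,u_{y-1}\}$. Every arc counted by the test $(P,\emptyset)$ or $(P,\{u_y\})$ loads the gap before $u_x$. So if $x=1$ or $\lambda_i(x)=0$, the certificate gives
$$\varphi_i(y)\ge\varphi_i(x)-\lambda_i(x)\qquad(y\le\ell+1),\tag{4}$$
$$\varphi_i(y)\ge\varphi_i(x)-\lambda_i(x)+\beta_i(u_y)\qquad(y\le\ell).\tag{5}$$

By (4), $\varphi_i\ge-\lambda_i(1)$ throughout the window. Since $\sum_i\varphi_i(\ell+1)\le0$, it follows that $\varphi_i(\ell+1)\le\Lambda$. By (4) again, the values $\varphi_i(x)$ at the positions with $\lambda_i(x)=0$ form a nondecreasing sequence in $[-\Lambda,\Lambda]$.

Let $b_i(y)=\lfloor t\varphi_i(x)\rfloor/t$, where $x$ is the last such position with $x\le y$. If there is none, let $b_i(y)=-\Lambda$. The function $b_i$ is nondecreasing and has $2t\Lambda+1$ possible values. So, given $\Lambda$, there are at most $(\ell+1)^{2t\Lambda}$ possibilities for it. Over the whole group, the numbers $\Lambda$ and the functions $b_i$ can be chosen in at most $2^{K+m}(\ell+1)^{2t^2K}\le2^s$ ways.

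Call part $i$ *active* at $y$ if $\varphi_i(y)\ge b_i(y)+1/t$. Once the functions $b_i$ are fixed, this depends only on the vertices before $u_y$. By (5), the part $\chi(u_y)$ is active at $y$. On the other hand, part $i$ is inactive wherever $\lambda_i(y)=0$, so each part is active at no more than $2\theta s$ positions of the group.

*Counting.* Fix $U$ and all the functions $b_i$. Generate a sequence position by position, each time choosing uniformly among the vertices $v\in U$ for which $\chi(v)$ is active. Along an ordering with the properties just established, the numbers of choices add up to at most $2\theta s^2$, so their product is at most $(2\theta s)^s$. Each such ordering is thus generated with probability at least $(2\theta s)^{-s}$, and there are at most $(2\theta s)^s$ of them. Hence the fraction of the orderings of $U$ that can occur in a light group is at most
$$2^s(2\theta s)^s/s!\le(4e\theta)^s\le2^{-8s}.$$

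Consider the members of the cell for which at least half of the groups are light. By Lemma 4, for all but $4^{-n}n!$ of them, at least a quarter of the groups are both light and certified. In a uniform arrangement, the orders within the groups are independent once their vertex sets are given. So the number of members considered is at most $(1+2^{n/s})4^{-n}n!$. Summing over the $n^{O(1)}$ cells gives $|\Pi|\le2^{-n}n!$ for large $n$. □

Lemma 4 requires $\rho$ to be fixed. We end with a direct argument, which gives a weaker exponent but allows $\rho$ to grow with $n$.

**Proposition 5** *For all large $n$ and every $\rho\ge1$, a circuit of size $N$ and ratio $\rho$ for* MIN ASYMMETRIC TSP *satisfies $\log(nN)=\Omega(n/\rho^3)$. In particular, circuits of polynomial size have ratio $\Omega((n/\log n)^{1/3})$.*

**Proof.** We may take $\rho$ to be an integer. Let $\theta=1/(1000\rho^2)$ and $t=2\rho/\theta+1$. We may assume $t\le n$, as otherwise the claim is trivial.

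Take the same parse trees as in the previous proof. Each has at most $\rho n$ arcs, and some gap is crossed by at most $\rho$ of them. Opening the circle at this gap gives at least $(n-1)!$ linear orders, each with at most $\rho$ backward arcs. Apply item 2 of Lemma 2 with unit weights, and subdivide the products according to the set $B$ of parts that contain a backward arc. We obtain at most $(2Nt)^t$ products. It suffices to show that, within a product, every prefix $P$ can be followed by at most $n/5$ different vertices. Indeed, this yields $(2Nt)^t\ge(n-1)!/(n/5)^n=2^{\Omega(n)}$.

Suppose that $P$ has more than $n/5$ successors. Fix a member $\pi_0$ with prefix $P$. For each successor $v$, fix a member $\pi_v$ that starts with $P$ followed by $v$. In $\pi_0$, the parts in $B$ enter at most $\rho\theta n\le n/10$ vertices. Let $G$ be the set of the other successors, so that $|G|\ge n/10$, and let $T$ be a uniformly random subset of $G$ of size $2\rho$.

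Form a multigraph $a$ as follows. If $a_i(\pi_0)$ has no arc entering a vertex of $T$, keep it. Otherwise choose a vertex $v\in T$ that it enters, and replace it by $a_i(\pi_v)$.

The kept parts contribute only backward arcs of $\pi_0$ to $\kappa(a;P,T)$, hence at most $\rho$ in total. A replaced part is not in $B$, so it contributes only arcs entering $T-v$. On average, a vertex of $G$ is entered by at most $10\rho$ parts of $\pi_0$. Given $v$ and $i$, another random vertex of $G$ is entered by at most $\theta n/(|G|-1)\le20\theta$ arcs of $a_i(\pi_v)$ on average. Therefore
$$\mathbb E\,\kappa(a;P,T)\le\rho+(2\rho)^2\cdot10\rho\cdot20\theta=1.8\rho<|T|,$$
which contradicts (2). □

**Remark 1** By restriction to symmetric costs, Proposition 3 also holds for MIN ASYMMETRIC TSP. We do not know whether this problem has circuits of size $2^{(1-\Omega(1))n}$ for some ratio below 2.
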